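# Joint-Stage Robust Chinese Remainder Theorem: The Optimal Error Exponent for a Fixed Set of Shared Primes

Claude

*Autonomous unpublished manuscript*

## Abstract

Small remainder errors can destroy the output of the Chinese remainder theorem (CRT). For general moduli $M_1,\dots,M_L$, the multi-stage robust CRT of Xiao, Xia and Wang tolerates errors up to a bound built from greatest common divisors (gcds). Later work gave exact conditions, in the form of a search over the whole range. In this paper, we give a closed-form bound and a fast algorithm.

Let $M$ and $\delta$ be the gcd and the least common multiple (lcm) of the moduli. Let $\sigma$ be the minimum of $(\delta_1\cdots\delta_k/\delta)^{1/(k-1)}$ over all partitions of the moduli into $k\ge2$ groups with lcms $\delta_1,\dots,\delta_k$. No method determines the folding numbers on the full range at an error level $\tau\ge\sigma/2$. We present a polynomial-time algorithm that succeeds whenever a multi-stage bound holds. If the primes dividing two or more of the integers $M_i/M$ lie in a fixed finite set $S$, it also succeeds for $\tau\le c_0M(\sigma/M)^{1-\varepsilon}$. The constant $c_0>0$ is ineffective and depends only on $S$ and $\varepsilon$.

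For suitable families of $L\ge3$ moduli, this raises the best multi-stage bound to the power $L/2-o(1)$, and no larger power is possible. We also treat individual error bounds and, when all prime factors of the $M_i/M$ lie in $S$, shorter ranges. For arbitrary primes, we prove an effective version for most choices of the gcds, provided that no prime divides three of the $M_i/M$.

## I. Introduction

Phase unwrapping and frequency estimation from undersampled signals both require a large integer to be recovered from its remainders. The CRT does this for every integer below the lcm of the moduli [1]. Measured remainders are noisy, however, and the CRT may turn a unit error into an error comparable with the whole range. A robust CRT avoids this by determining the quotients, called folding numbers, exactly. When the moduli are a common factor $M$ times pairwise co-prime integers, this is possible for errors below $M/4$ [2], [3], and that bound is sharp [4].

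Xiao, Xia and Wang [5] removed the co-primality assumption. Their single stage robust CRT compares every remainder with one reference remainder. Their multi-stage robust CRT applies this step inside groups of moduli and then across the groups, which can enlarge the error bound. A multidimensional version is given in [6].

A second line of work describes the tolerable errors exactly. Two moduli are treated in [7], any number of moduli with a common error bound in [8], and individual error bounds in the recent paper of Guo and Xia [9]. The conditions in [8], [9] are minima over all integers, or over all pairs of folding vectors, in the range. The decoders use a table of error vectors or a search for a candidate integer. These results do not say how large the optimal bound is in terms of the common factors, or whether a polynomial-time decoder can approach it.

In this paper, we answer both questions, up to an arbitrarily small loss in the exponent, when the primes shared by the moduli (apart from their overall gcd) come from a fixed finite set. This covers, for instance, all sets of transform lengths of the form $2^a3^b5^c7^d$. We first derive a necessary condition from partitions of the moduli. We then give an algorithm, called the joint-stage robust CRT, and prove that it nearly attains this condition, with a constant that does not depend on the number of moduli. The result is asymptotic, because the proof gives no value for the constant. We show that neither its dependence on the primes nor the loss in the exponent can be removed.

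Several ingredients have earlier sources. The first stage of the algorithm repeats the two-moduli step of [3], [5]. Lattice decoding has been used for least squares phase unwrapping in [10], [11]. The number $\log\sigma$ is the multivariate mutual information [12], [13] of the remainders of a uniform random integer. The main proof uses the Subspace Theorem [14], with a passage to subspaces in the spirit of Faltings and Wüstholz [15]. It also uses a partition by affine independence of the kind used by Chen and Zhang [16] in list decoding. What is new is that the partition bound governs the robust CRT and can be approached in polynomial time for any number of moduli.

Section II reviews the known bounds and proves the necessary condition. Section III contains the algorithm and the main theorem. Section IV considers arbitrary shared primes. Section V works out a numerical example, and Section VI concludes.

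## II. A Partition Bound for Robust CRT

Let $L\ge2$ and let $0<M_1<\dots<M_L$ be moduli with gcd $M$ and lcm $\delta$. Put $\Gamma_i=M_i/M$. A prime is *shared* if it divides at least two of the $\Gamma_i$. The setting of [2], [3] is the one with no shared primes.

An integer $0\le N<\delta$ is written as
$$N=n_iM_i+r_i,\qquad 0\le r_i<M_i .$$
We observe integers $\tilde r_i=r_i+\Delta r_i\in[0,M_i)$ with $|\Delta r_i|\le\tau_i$, where the $\tau_i\ge0$ are known integers. The bounds $\tau_i$ are *tolerable* if the observation always determines the folding numbers $n_i$. For a nonempty set $A$ of indices, write
$$t_i=2\tau_i+1,\qquad \delta_A=\operatorname{lcm}_{i\in A}M_i,\qquad \tau_A=\min_{i\in A}\tau_i,\qquad t_A=\min_{i\in A}t_i .$$

We first recall the two-stage theorem. For a list of moduli $m_i$, let $G=\max_i\min_{j\ne i}\gcd(m_i,m_j)/4$, with $G=m_1/4$ for a single modulus.

**Proposition 1** ([5, Theorems 2 and 3]). *Cover the moduli by groups $A_1,\dots,A_s$. Let $G_j$ be the value of $G$ for group $A_j$, and $G_0$ its value for $\delta_{A_1},\dots,\delta_{A_s}$. If $\tau_i<\min(G_j,G_0)$ for all $j$ and all $i\in A_j$, then the bounds are tolerable.*

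A general *multi-stage scheme* is a rooted tree in which every modulus occurs at least once as a leaf. Each inner node combines the index sets $B_0,\dots,B_m$ of its children, with $B_0$ as the reference. The error bounds of [5, Theorems 2–4 and Corollaries 1, 3, 5] all imply that, at every inner node,
$$\gcd(\delta_{B_0},\delta_{B_j})>2(\tau_{B_0}+\tau_{B_j}),\qquad 1\le j\le m. \tag{1}$$
Let $\beta$ be the maximum, over all schemes, of the smallest gcd occurring in (1). For a common bound $\tau_i=\tau$, the best multi-stage condition is then $\tau<\beta/4$. A lowest node containing two different moduli shows that
$$\beta\le\max_{i\ne j}\gcd(M_i,M_j). \tag{2}$$

The exact condition for a common bound is the following.

**Proposition 2** ([8, Theorem 3]; see also [9]). *A common bound $\tau$ is tolerable if and only if*
$$4\tau<\min_{M_1\le X<\delta}\ \max_i\,(X\bmod M_i).$$

We need only the necessity, in a form that we now derive. Say that $N$ and $N'$ *collide* if the differences $r_i-r_i'$ of their remainders are not all equal and satisfy $|r_i-r_i'|\le2\tau_i$. Their folding numbers then differ, although both can produce the observation $\lfloor(r_i+r_i')/2\rfloor$. Tolerable bounds therefore allow no collision.

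An *ambiguity vector* is an integer vector $x$, with entries not all equal, such that $M_i\mid x_i$ for all $i$. Its *width* is $w(x)=\max_i x_i-\min_i x_i$. If a common bound $\tau$ is tolerable, then
$$4\tau<w(x)\quad\text{for every ambiguity vector }x. \tag{3}$$
To see this, put $h=\min(w(x),M_1)$. Take $N'=(\max_i x_i)\bmod\delta$ if $w(x)<M_1$, and $N'=M_1$ otherwise. The remainders of $N'$ lie in $[0,h]$ and are not all equal. If $w(x)\le4\tau$, then $N'$ collides with $\lfloor h/2\rfloor$.

We next define the quantities in our results. For a partition $P$ of $\{1,\dots,L\}$ into $|P|$ blocks, put $R(P)=\delta^{-1}\prod_{B\in P}\delta_B$, and let
$$\sigma=\min_{|P|\ge2}R(P)^{1/(|P|-1)},\qquad
\rho=\min_{|P|\ge2}\left(\frac{R(P)\,t_{\min}}{\prod_{B\in P}t_B}\right)^{1/(|P|-1)}. \tag{4}$$
For two blocks, $R(P)$ is the gcd of their lcms, as in Proposition 1. Since $R(P)/M^{|P|-1}$ is a positive integer, $\sigma\ge M$.

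We call $\rho$ the *margin*. For a common bound, $\rho=\sigma/(2\tau+1)$. The definition makes sense for any positive real weights $t_i$, and it has three immediate properties:

- Dividing the moduli and the weights by a common divisor of the moduli does not change $\rho$.
- Multiplying all weights by $\theta$ divides $\rho$ by $\theta$.
- Replacing the pairs $(M_i,t_i)$ by the pairs $(\delta_A,t_A)$, where $A$ runs over a partition with at least two blocks, does not decrease $\rho$.

**Lemma 1.** *Let $\{B_1,\dots,B_k\}$ be a partition with $k\ge2$. Let $1\le K\le\delta$ and $h_2,\dots,h_k\ge0$ be integers with $K\prod_{j\ge2}(h_j+1)>\prod_j\delta_{B_j}$. Then there is an ambiguity vector, with a constant value $x_{B_j}$ on each $B_j$, such that $0\le x_{B_1}<K$ and $|x_{B_j}-x_{B_1}|\le h_j$ for $j\ge2$.*

*Proof.* Consider the integer vectors $(y,y+e_2,\dots,y+e_k)$ with $0\le y<K$ and $0\le e_j\le h_j$. Two of them have the same image in $\prod_j\mathbb Z/\delta_{B_j}\mathbb Z$. Take their difference, with the sign that makes its first entry nonnegative. If all its entries were equal, their common value would be a multiple of $\delta$ in $[0,K)$, and the difference would be zero. So the entries are not all equal. ∎

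**Theorem 1.** *Let the moduli be arbitrary.*

*(a) If a common bound $\tau$ is tolerable, then $2\tau+1\le\sigma$.*

*(b) If bounds $\tau_i<M_i/2$ are tolerable, then $\rho>1/L$.*

*Proof.* (a) Apply Lemma 1 to a partition attaining $\sigma$, with $K=\delta$ and $h_j=\lfloor\sigma\rfloor$. The resulting width is at most $2\lfloor\sigma\rfloor$, so (3) gives $2\tau<\lfloor\sigma\rfloor$.

(b) Suppose $\rho\le1/L$. Take a partition attaining $\rho$, numbered so that $t_{B_1}=t_{\min}$. Lemma 1 applies with $K=\delta$ and $h_j=\lfloor t_{B_j}/L\rfloor$. The integers $d_i=x_{B_1}-x_i$ are not all equal, vanish on $B_1$, and satisfy $|d_i|\le\min(\tau_i,M_i/L)$.

For $N$ uniform in $[0,\delta)$, the event $r_i+d_i\notin[0,M_i)$ has probability $|d_i|/M_i$. These probabilities sum to at most $(L-1)/L$, so some $N$ avoids all the events. The integer $(N+x_{B_1})\bmod\delta$ then has remainders $r_i+d_i$ and collides with $N$. ∎

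## III. Joint-Stage Robust CRT

We begin with an example. The moduli $81\cdot125$, $81\cdot128$ and $125\cdot128$ have pairwise gcds $81$, $125$ and $128$. By (2), no multi-stage condition allows $\tau>31$. On the other hand, $\sigma=\sqrt{81\cdot125\cdot128}\approx1138$.

A multi-stage scheme must settle one remainder difference from a single gcd before it can continue. But the three differences sum to zero, and most wrong choices violate this relation. This suggests merging groups while a gcd suffices, and then determining all remaining differences jointly.

The algorithm maintains a partition of the indices into groups. Each group $A$ has a leader $a\in A$ with $\tau_a=\tau_A$, and it stores the offsets $o_i=r_i-r_a$ for $i\in A$. Since $n_aM_a\equiv o_i\pmod{M_i}$, the general CRT [1] gives
$$y_A=n_aM_a\bmod\delta_A .$$
To merge groups, it is enough to know the differences between the true remainders of their leaders.

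- **Step 1:** Start with $L$ singleton groups.
- **Step 2:** While two groups $A,B$, with leaders $a,b$, satisfy
$$\gcd(\delta_A,\delta_B)>2(\tau_A+\tau_B), \tag{5}$$
merge them. For $r_b-r_a$, use the integer nearest to $\tilde r_b-\tilde r_a$ that is congruent to $y_A-y_B$ modulo this gcd.
- **Step 3:** Let $A_1,\dots,A_k$ be the remaining groups, with leaders $a_j$ and with $t_{A_1}=t_{\min}$. If $k\ge2$, form the lattice and the target
$$\Lambda=\left\{\left(\frac{l_1\delta_{A_1}-l_j\delta_{A_j}}{t_{A_j}}\right)_{j=2}^k:\ l\in\mathbb Z^k\right\},\qquad
z_j=\frac{\tilde r_{a_j}-\tilde r_{a_1}-y_{A_1}+y_{A_j}}{t_{A_j}} .$$
Compute an LLL-reduced basis [17], and apply the nearest plane algorithm [18] to $z$ to obtain $\hat v\in\Lambda$. Merge all groups, using $y_{A_1}-y_{A_j}+t_{A_j}\hat v_j$ for $r_{a_j}-r_{a_1}$.
- **Step 4:** For the single group $A$, with leader $a$, output $\hat n_i=(y_A-o_i)/M_i$ and $\hat N=y_A+\tilde r_a$.

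There are at most $L-1$ merges, and a basis of $\Lambda$ is obtained from its generators by a Hermite normal form. The algorithm is thus deterministic and runs in time polynomial in the bit length of its input, for all $L$. We use Babai's theorem [18], which states that
$$\|\hat v-z\|_2\le2^{(k-1)/2}\min_{v\in\Lambda}\|v-z\|_2 .$$

Nothing in the algorithm, or in the results up to and including Theorem 2 and its proof, requires the moduli to be distinct or ordered.

**Lemma 2.** *Either $\hat n_i=n_i$ for all $i$ and $|\hat N-N|\le\min_i\tau_i$, or else $k\ge2$ and the moduli $\delta_{A_1},\dots,\delta_{A_k}$ have an ambiguity vector $x$ with*
$$|x_i-x_j|\le2^{k+1}\max(t_{A_i},t_{A_j})\quad\text{for all }i,j. \tag{6}$$

*Proof.* In Step 2, the true difference $r_b-r_a=n_aM_a-n_bM_b$ lies in the stated residue class and is within $\tau_A+\tau_B$ of $\tilde r_b-\tilde r_a$. By (5), it is the unique nearest member of the class. By induction, every merge in Step 2 is correct.

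In Step 3, write $n_{a_j}M_{a_j}=y_{A_j}+l_j\delta_{A_j}$, and let $v\in\Lambda$ be the point given by these $l_j$. If $k=1$ or $\hat v=v$, all final offsets are correct. Then $y_A=n_aM_a$ in Step 4, because $0\le n_aM_a<\delta$, and the first alternative holds.

Suppose $\hat v\ne v$. We have $|z_j-v_j|=|\Delta r_{a_j}-\Delta r_{a_1}|/t_{A_j}<1$, and so
$$\|\hat v-v\|_2\le(1+2^{(k-1)/2})\sqrt{k-1}\le2^k .$$
The nonzero lattice point $\hat v-v$ comes from multiples $x_j$ of $\delta_{A_j}$ that are not all equal and satisfy $|x_1-x_j|\le2^kt_{A_j}$. This gives (6). ∎

**Corollary 1.** *For arbitrary moduli, if some multi-stage scheme satisfies (1), then the algorithm determines all folding numbers.*

*Proof.* We show by induction from the leaves that the index set of each node lies in one of the groups left by Step 2. Suppose $B_0\subseteq A$ and $B_j\subseteq B$ for such groups $A,B$. If $A\ne B$, then (1) implies (5), and Step 2 would not have stopped. At the root we obtain $k=1$, and Lemma 2 applies. ∎

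The main result shows that the algorithm comes close to the limit in Theorem 1. From now on, put $H=\max(2,t_{\max}/M)$.

**Theorem 2.** *Let $S$ be a finite set of primes and let $0<\varepsilon\le1$. There is a constant $C=C(S,\varepsilon)\ge2$ with the following property. For any number of moduli whose shared primes lie in $S$, and any error bounds satisfying*
$$\rho\ge CH^{\varepsilon},$$
*the algorithm gives $\hat n_i=n_i$ for all $i$ and $|\hat N-N|\le\min_i\tau_i$, for every $0\le N<\delta$.*

We may enlarge $S$ so that $s=|S|\ge1$. The proof has two parts. The first bounds the dimension of Step 3 independently of $L$.

**Lemma 3.** *If the shared primes lie in $S$ and $\rho\ge2H^\varepsilon$, then Step 2 leaves at most $k_0=\lceil2s/\varepsilon\rceil^s$ groups.*

*Proof.* Suppose $k>k_0$. Put $\gamma_j=\delta_{A_j}/M$ and $u_j=t_{A_j}/M$. The groups are disjoint, so every prime dividing two of the $\gamma_j$ lies in $S$. Since (5) fails for every pair,
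$$\gcd(\gamma_i,\gamma_j)<2\max(u_i,u_j)\le H^2\qquad(i\ne j). \tag{7}$$
Let
$$g_j=\gcd\bigl(\gamma_j,\operatorname{lcm}_{i\ne j}\gamma_i\bigr)=\operatorname{lcm}_{i\ne j}\gcd(\gamma_i,\gamma_j).$$
The partition into $A_j$ and its complement shows that $g_j\ge\rho u_j$. All prime factors of $g_j$ lie in $S$, and by (7) the point
$$\bigl(\operatorname{ord}_p(g_j)\log_Hp\bigr)_{p\in S}$$
lies in $[0,2)^s$. Cover this cube by $k_0$ cubes of side $\varepsilon/s$. Two of the points lie in the same small cube. Call their indices $i,j$, with $u_i\le u_j$. Then
$$\gcd(\gamma_i,\gamma_j)\ge\gcd(g_i,g_j)\ge g_jH^{-\varepsilon}\ge2u_j ,$$
which contradicts (7). ∎

The second part excludes the vectors in Lemma 2. Let $|\cdot|_\infty$ be the usual absolute value, and let $|\cdot|_p$ be the $p$-adic absolute value with $|p|_p=1/p$.

**Proposition 3** (Subspace Theorem of Schmidt and Schlickewei [14]; see also [19]). *Let $m\ge2$, let $\varepsilon>0$, and let $S$ be a finite set of primes. For each $p\in S\cup\{\infty\}$, let $F_{p,1},\dots,F_{p,m}$ be linearly independent rational linear forms in $m$ variables. Then the nonzero $\xi\in\mathbb Z^m$ with*
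$$\prod_{p\in S\cup\{\infty\}}\prod_{l=1}^m|F_{p,l}(\xi)|_p\le\bigl(\max_l|\xi_l|\bigr)^{-\varepsilon}$$
*lie in finitely many proper subspaces of $\mathbb Q^m$.*

**Lemma 4.** *For each $k\ge2$ there is a constant $C_1=C_1(S,k,\varepsilon)$ with the following property. Let $\gamma_1,\dots,\gamma_k$ be positive integers such that every prime dividing two of them lies in $S$. Let $u_1,\dots,u_k$ be positive weights, and let $\rho'$ be the margin of these moduli and weights. If $x$ is an ambiguity vector for the $\gamma_i$ with $|x_i-x_j|\le\max(u_i,u_j)$ for all $i,j$, then*
$$\rho'\le C_1\,w(x)^\varepsilon .$$

*Proof.* Put $d=(x_i-x_1)_{i=1}^k$. This is a nonzero integer vector in $V=\{d\in\mathbb Q^k:d_1=0\}$. We prove the following claim by induction on $m=\dim W$. For every nonzero subspace $W\subseteq V$ there is a constant $C_W$, depending only on $W,S,\varepsilon$, such that $\rho'\le C_Ww(x)^\varepsilon$ for all data $(\gamma,u,x)$ as in the lemma with $d\in W$. The case $W=V$ is the lemma.

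*A partition attached to $W$.* Let $f_1,\dots,f_k$ be the coordinate functions restricted to $W$, so that $f_1=0$. Choose a basis $f_{i_1},\dots,f_{i_m}$ of the dual of $W$. Let $U_l$ be the span of its first $l$ members, with $U_0=\{0\}$. Define
$$B_0=\{i:f_i=0\},\qquad B_l=\{i:f_i\in U_l\setminus U_{l-1}\}\quad(1\le l\le m).$$
These sets form a partition $P$ with $m+1$ nonempty blocks.

For any representatives $j_l\in B_l$, we have $f_{j_0}=0$, and $f_{j_1},\dots,f_{j_m}$ are linearly independent. Hence, for any $l^*\in\{0,\dots,m\}$, the $m$ forms
$$f_{j_l}-f_{j_{l^*}},\qquad l\ne l^*, \tag{8}$$
are linearly independent on $W$. We choose the representatives and $l^*$ separately for each absolute value.

*The forms at a prime $p\in S$.* Let $j_l$ maximize $\operatorname{ord}_p\gamma_j$ over $B_l$, and call the maximum $e_l$. Let $l^*$ maximize $e_l$. Then $p^{e_l}$ divides $x_{j_l}-x_{j_{l^*}}$. With $R(P)$ computed for the moduli $\gamma_i$, we also have $\sum_{l\ne l^*}e_l=\operatorname{ord}_pR(P)$. So the forms (8), which we name $F_{p,1},\dots,F_{p,m}$, satisfy
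$$\prod_l|F_{p,l}(d)|_p\le|R(P)|_p .$$
A prime outside $S$ divides at most one $\gamma_i$ and therefore does not divide $R(P)$. Thus $\prod_{p\in S}|R(P)|_p=1/R(P)$.

*The forms at infinity.* Let $j_l$ minimize $u_j$ over $B_l$, and let $l^*$ minimize $u_{j_l}$. Then $|x_{j_l}-x_{j_{l^*}}|\le u_{j_l}$. Name the resulting forms (8) $F_{\infty,1},\dots,F_{\infty,m}$. Multiplying all the estimates and using (4), we obtain
$$\prod_{p\in S\cup\{\infty\}}\prod_{l=1}^m|F_{p,l}(d)|_p\le\frac{\prod_{B\in P}\min_{j\in B}u_j}{u_{\min}R(P)}\le(\rho')^{-m}. \tag{9}$$

Use $\xi=(d_{i_1},\dots,d_{i_m})$ as coordinates on $W$. Then $\xi$ is a nonzero integer vector with $\max_l|\xi_l|\le w(x)$. The forms depend on $\gamma$ and $u$ only through choices of indices, so only finitely many systems of forms occur.

*The case $m=1$.* Each form is a nonzero rational multiple of $\xi$, and the multiplier comes from a finite set depending on $W$. Moreover, $\prod_{p\in S\cup\{\infty\}}|\xi|_p\ge1$ for a nonzero integer $\xi$. The left side of (9) is therefore at least a positive constant depending only on $W$ and $S$. This bounds $\rho'$, and $w(x)\ge1$ gives the claim.

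*The case $m\ge2$.* If $\rho'\le w(x)^\varepsilon$, the constant $1$ suffices. Otherwise the right side of (9) is at most $(\max_l|\xi_l|)^{-\varepsilon}$. Apply Proposition 3 to each of the finitely many systems of forms. It follows that $d$ lies in one of finitely many nonzero proper subspaces $W'\subset W$, which depend only on $W,S,\varepsilon$. Take $C_W$ to be the maximum of $1$ and the constants $C_{W'}$. ∎

*Proof of Theorem 2.* Put
$$C=2+\max_{2\le k\le k_0}4^{k+1}C_1(S,k,\varepsilon).$$
Suppose that $\rho\ge CH^\varepsilon$ and that the algorithm fails. By Lemmas 2 and 3, we have $2\le k\le k_0$, and there is an ambiguity vector $x$ satisfying (6).

Apply Lemma 4 to the vector $x/M$, the moduli $\delta_{A_j}/M$ and the weights $2^{k+1}t_{A_j}/M$. The width is at most $2^{k+1}H$. By the three properties listed after (4), the margin is at least $\rho/2^{k+1}$. Hence
$$\rho\le4^{k+1}C_1H^\varepsilon<CH^\varepsilon,$$
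a contradiction. ∎

For a common error bound, the result takes a simpler form.

**Corollary 2.** *Let the shared primes lie in $S$, and put $c_0=1/(6C)$. The algorithm succeeds for every common bound*
$$\tau\le c_0\,M\,(\sigma/M)^{1-\varepsilon},$$
*and no common bound $\tau\ge\sigma/2$ is tolerable.*

*Proof.* If $\tau=0$, Step 2 merges all groups. Otherwise $2\tau+1\le3\tau\le\sigma$, so $H\le2\sigma/M$ and
$$\rho\ge\frac{\sigma}{3\tau}\ge2C(\sigma/M)^\varepsilon\ge CH^\varepsilon .$$
Theorem 2 applies. The last statement is Theorem 1(a). ∎

We can now determine how much can be gained over the best multi-stage bound $\beta/4$.

**Corollary 3.** *For any $L$ moduli, a tolerable common bound satisfies $\tau<\beta^{L/2}/2$. Conversely, for each $L\ge3$ there is a family of sets of $L$ moduli with $\beta\to\infty$ on which the algorithm succeeds up to $\tau=\beta^{L/2-o(1)}$.*

*Proof.* Start from singletons, and merge two groups whenever the gcd of their lcms exceeds $\beta$. By the definition of $\beta$, this ends in a partition $P$ with $k\ge2$ blocks. Comparing the exponents of each prime shows that $R(P)$ divides the product of $\gcd(\delta_B,\delta_{B'})$ over all pairs of blocks. Hence $R(P)\le\beta^{k(k-1)/2}$ and $\sigma\le\beta^{L/2}$. Theorem 1(a) gives the first statement.

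For the second, fix distinct primes $p_{ij}$, one for each unordered pair of indices, and let $p$ be the largest. For $X>1$, let $q_{ij}$ be the least power of $p_{ij}$ that is at least $X$. Put $M_i=\prod_{j\ne i}q_{ij}$. Then $M=1$, the shared primes do not depend on $X$, and $X\le\beta<pX$.

For a partition with $k$ blocks, $R(P)$ is the product of the $q_{ij}$ over the pairs that it separates. The number of such pairs is
$$\tfrac12\sum_{B\in P}|B|(L-|B|)\ge\tfrac12L(k-1).$$
Thus $\sigma\ge X^{L/2}$. Now apply Corollary 2 with arbitrarily small $\varepsilon$ and let $X\to\infty$. ∎

Theorem 2 allows unequal error bounds, so it also gives an approximate closed form for the tradeoff between range and robustness studied in [7]–[9]. For $u>0$, let
$$D(u)=\min_P\ u^{1-|P|}\prod_{B\in P}\delta_B ,$$
where the partition with one block is now included.

**Corollary 4.** *Let $\tau$ be a common bound, let $t=2\tau+1$, and restrict $N$ to $[0,K)$, where $\tau<K\le\delta$.*

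*(a) If $4\tau<M_1$ and the folding numbers are always determined, then $K\le D(t)+2\tau$.*

*(b) Suppose all prime factors of all $\Gamma_i$ lie in $S$, and put $\kappa=2C(\delta/M)^\varepsilon$. If $\kappa t\le M_1$ and $K\le D(\kappa t)/(2\kappa)$, then the folding numbers can be determined in polynomial time.*

*Proof.* (a) Suppose $K-2\tau>D(t)$. A partition attaining $D(t)$ then has at least two blocks. Apply Lemma 1 to it, with $K-2\tau$ in place of $K$ and with $h_j=2\tau$. The integers $N'=\max_ix_i$ and $N=N'-x_{B_1}$ lie in $[0,K)$. Since $4\tau<M_1$, their remainders are $N'-x_i$ and $N$, respectively. They collide.

(b) Add the modulus $M_0=\delta$, with observation $\tilde r_0=0$ and bound $\tau_0=K-1$. The enlarged system has gcd $M$, shared primes in $S$, and $CH^\varepsilon\le\kappa$.

Take a partition $B_0,\dots,B_m$ with $m\ge1$ and $0\in B_0$. Then $R(P)=\prod_{j\ge1}\delta_{B_j}$. If $B_0\ne\{0\}$, its term in the margin is at least $M_1/t\ge\kappa$. If $B_0=\{0\}$, the $m$th power of its term is
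$$\frac{R(P)}{t_0t^{m-1}}\ge\frac{D(\kappa t)\kappa^{m-1}}{2K}\ge\kappa^m .$$
So the margin is at least $\kappa$, and Theorem 2 applies. ∎

**Remark 1.** The algorithm uses neither $S$, $\varepsilon$ nor $C$. The constant $C$ is ineffective because Proposition 3 is. In fact, Lemma 4 contains Mahler's theorem [20] on powers of $3/2$. Let $y$ be a multiple of $2^n$ nearest to $3^n$, and put $e=|y-3^n|$. Take $\gamma=(2^n,3^n,6^n)$, $x=(y,3^n,0)$ and $u=(e,e,2\cdot3^n)$. Then $\rho'=(2^{n-1}/e)^{1/2}$. The lemma says that the distance from $(3/2)^n$ to the nearest integer is at least a positive constant times $3^{-2\varepsilon n}$.

## IV. The Role of the Shared Primes

Two examples show that the form of Corollary 2 is necessary. Both use moduli $ab,ac,bc$ with $a,b,c$ pairwise co-prime, for which $M=1$ and $\sigma=\min(ab,ac,bc,\sqrt{abc})$.

**Example 1** (the constant must depend on $S$). Let $a\ge2$, $b=a+1$ and $c=2a+1$. The ambiguity vector $(2ab,ac,bc)$ has width $2a+1$, while $\sigma>a^{3/2}$. By (3), for $\varepsilon<1/3$ no constant independent of $S$ can work in Corollary 2.

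**Example 2** (one cannot take $\varepsilon=0$). Let $a=2^n$, $b=3^{ia}$ and $c=5^{ja}$. By Dirichlet's approximation theorem, we can choose positive integers $i,j$ with $1/2\le b/c\le2$. Since $b\equiv c\equiv1\pmod a$, the vector $(b(c-1),c(b-1),bc)$ is an ambiguity vector. Its width is $\max(b,c)$, while $\sigma\ge\sqrt a\min(b,c)$. So the largest tolerable bound is $o(\sigma)$ as $n\to\infty$, although $S=\{2,3,5\}$ is fixed.

The behavior in Example 1 is nevertheless rare. Call the moduli *pairwise linked* if no prime divides three of the $\Gamma_i$. Every set of three moduli has this property. With $q_{ij}=\gcd(\Gamma_i,\Gamma_j)$, pairwise linked moduli satisfy
$$R(P)=M^{|P|-1}\prod_{\{i,j\}\text{ separated by }P}q_{ij}. \tag{10}$$

**Theorem 3.** *For $L\ge3$ and $\varepsilon>0$ there is an effectively computable constant $C'=C'(L,\varepsilon)$ with the following property. Fix $M$, the error bounds, a number $\kappa>0$, and positive integers $X_{ij}$. Call an integer tuple $(q_{ij})_{i<j}$ with $X_{ij}\le q_{ij}<2X_{ij}$ bad if it arises from pairwise linked moduli, listed in any order and with gcd $M$, for which $\rho\ge\kappa H^\varepsilon$ and the algorithm can fail. Then the bad tuples form a fraction at most $C'/\kappa$ of this box.*

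*Proof.* Put $\theta=2^{L+1}$, $u_i=t_i/M$, $u_B=t_B/M$ and $n=\binom L2$. We take $C'\ge2\theta$, so we may assume $\kappa\ge2\theta$.

For a bad tuple, take the vector of Lemma 2, repeat each entry over its group, and divide by $M$. This gives an ambiguity vector $x$ for the $\Gamma_i$ with $|x_i-x_j|\le\theta\max(u_i,u_j)$. Let $P=\{B_1,\dots,B_k\}$ be the partition into level sets of $x$, where $B_1$ contains a fixed index of least weight. We count the bad tuples with a given $P$.

For $j\ge2$, the difference $x_{B_j}-x_{B_1}$ is a nonzero integer of absolute value at most $\theta u_{B_j}$. There are at most $\prod_{j\ge2}2\theta u_{B_j}$ choices for these differences. Once they are chosen, each separated $q_{ij}$ divides a known nonzero integer of absolute value at most $\theta H$. Let $T$ be the largest number of positive divisors of such an integer. The fraction of tuples counted is at most
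$$T^n(2\theta)^{k-1}\,\frac{\prod_{j\ge2}u_{B_j}}{\prod_{\text{separated}}X_{ij}} .$$
If any bad tuple exists, then (4) and (10) give
$$2^n\prod_{\text{separated}}X_{ij}\ge(\kappa H^\varepsilon)^{k-1}\prod_{j\ge2}u_{B_j}.$$
The fraction is therefore at most $(2T)^n\,2\theta/(\kappa H^\varepsilon)$. By the elementary divisor bound, $T^n/H^\varepsilon$ is bounded effectively in terms of $L$ and $\varepsilon$. Summing over at most $L^L$ partitions completes the proof. ∎

**Remark 2.** The tuples that arise from pairwise linked moduli are exactly the pairwise co-prime ones. For fixed $L$, they fill a proportion of the box that is bounded away from zero when each $X_{ij}$ is either $1$ or sufficiently large. In that case, for large $\kappa$, the bad tuples are also rare among those that arise.

## V. A Numerical Example

We return to the moduli $10125$, $10368$ and $16000$ from the start of Section III. Their lcm is $1296000$. For a common bound $\tau\ge32$, Step 2 makes no merge. Take the groups in the order $10368$, $16000$, $10125$. Then
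$$(2\tau+1)\Lambda=\{(v_2,v_3)\in\mathbb Z^2:\ 128\mid v_2,\ \ 81\mid v_3,\ \ 125\mid v_2-v_3\}.$$
This lattice has determinant $1296000$ and the LLL-reduced basis $(384,1134)$, $(896,-729)$.

Put $e_j=\Delta r_{a_j}-\Delta r_{a_1}$. With this basis, the nearest plane algorithm is correct whenever
$$|1134e_2-384e_3|<648000\quad\text{and}\quad|384e_2+1134e_3|<716706 .$$
The left sides are at most $2268\tau$ and $3036\tau$, so both inequalities hold for $\tau\le236$. In the other direction, the ambiguity vector $(911250,912384,912000)$ has width $1134$, so (3) excludes $\tau\ge284$.

| Method | Common error bound |
|---|---|
| Best multi-stage condition | $\tau\le31$ |
| Joint-stage robust CRT with the basis above | $\tau\le236$ |
| Upper limit for any method | $\tau\le283$ |

## VI. Conclusion

We introduced a partition bound $\sigma$ for the robust CRT and a polynomial-time algorithm that meets every multi-stage bound. When the shared primes lie in a fixed finite set, the largest tolerable error is of order $M(\sigma/M)^{1-o(1)}$ as $\sigma/M\to\infty$, and the algorithm attains this order for any number of moduli. For suitable families, this is the best multi-stage bound raised to the power $L/2-o(1)$. Two questions remain open here: whether the constant in Theorem 2 can be made effective, and whether Theorem 3 extends to primes shared by three or more moduli.
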